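# A Short Proof of Wallner's Theorem on Bi-elastic Neighbourhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wallner showed that a normed set function $L$ inherits from a central lower probability $L_0$ the property of being a lower envelope of classical probabilities. The assumptions are that $L/L_0$ increases under inclusion, that the ratio of the conjugate upper bounds decreases, and that $L=1$ wherever $L_0=1$. We give a short proof at full strength: on any measurable space, for one event at a time, and for infima as well as minima. Our dominating probabilities are of the same type as Wallner's, but we write them as extrapolations away from a conditional probability. One chain of inequalities then verifies domination. The companion result, that a three-event convexity condition in place of the ratio conditions preserves 2-monotonicity, follows by adding two chord inequalities.

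**Keywords**

interval probability, coherence, neighbourhood models, distorted probability, bi-elastic and star-shaped functions, 2-monotonicity

## 1 Introduction

A convenient way to express doubt about a probability, or a lower probability, $L_0$ is to lower its values by a function $f\colon[0;1]\to[0;1]$ fixing $0$ and $1$:

$$L=f\circ L_0. \tag{1}$$

One then wants to know which properties of $L_0$ survive. Convex functions, which underlie Buja's *pseudo-capacities* [4], preserve 2-monotonicity (cf. [5], p. 17). By Augustin [2], they also preserve the *F-property* of being a lower envelope of classical probabilities.

Wallner [9], building on the monograph [8], proved that *bi-elasticity* of $f$ suffices for the F-property. The main result of [9], stated there as Theorems 3 and 4, goes further in two respects. It dispenses with $f$ and compares $L$ with $L_0$ only on nested events. It is also *local*: the envelope property is transferred at each single event, even if $L_0$ is not monotone. This is the result we reprove.

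The same shape condition appears earlier in Wasserman and Kadane [10], who characterize symmetric upper probabilities on $[0;1]$ by star-shapedness with respect to $(0,0)$ and $(1,1)$. Later work treats exactness of distorted classical probabilities (Aouani and Chateauneuf [1]), eventwise aggregation of coherent lower probabilities (Bronevich [3]), and particular distortions of lower probabilities (Nieto-Barba, Montes and Miranda [6]). In these settings the new bound is a function of the old values, which Wallner's theorem does not require. Our point of comparison is therefore [9], which contains the only proof of the general theorem that we have seen.[^1]

Given an event $A$ and a probability $p_0\ge L_0$, the task is to find a probability $p\ge L$ that gives little mass to $A$. Wallner rescales $p_0$ separately on $A$ and on its complement, and checks an event $B$ by way of $A\cup B$. We keep both ideas. Our change is to write

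$$p=(1+t)\,p_0-t\,p_0(\,.\mid A), \tag{2}$$

with a constant $t$ that does not depend on $p_0$. Because of the negative coefficient, all we need is an upper bound for $p_0(B\mid A)$, and the elementary bound $p_0(B\mid A)\le p_0(B\mid A\cup B)$ suffices. This removes the $\varepsilon$–$\delta$ estimates, the slack variable and the case distinction on $B$ used in [9].

Sections 2 and 3 fix the hypotheses and the vocabulary. Section 4 reduces the models of type (1) to the general ones. These are proved in Section 5, which ends with the local theorem and the argument just described. Section 6 compares the proofs. No result from the literature is used in any proof.

[^1]: We have not examined the proofs in [1], [3], [6], [8] and [10].

## 2 Convex and Bi-elastic Pairs

Fix a measurable space $(\Omega;\mathcal A)$ and write $\neg A$ for the complement of $A$. Throughout, $L_0,L\colon\mathcal A\to[0;1]$ are *normed*, i.e. they take the value $0$ at $\emptyset$ and $1$ at $\Omega$. Their conjugates are $U_0(.)=1-L_0(\neg\,.)$ and $U(.)=1-L(\neg\,.)$. We consider the relations

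$$L_0(A)=1\ \Longrightarrow\ L(A)=1, \tag{3}$$

$$L(A)\,L_0(B)\le L_0(A)\,L(B), \tag{4}$$

$$U_0(A)\,U(B)\le U(A)\,U_0(B), \tag{5}$$

$$(L(B)-L(A))\,(L_0(C)-L_0(B))\le (L_0(B)-L_0(A))\,(L(C)-L(B)). \tag{6}$$

**Definition 1** A pair $(L_0,L)$ satisfying (3) for all events $A$ is called

1. *bi-elastic*, if (4) and (5) hold for all events $A\subseteq B$,
2. *convex*, if (6) holds for all events $A\subseteq B\subseteq C$. □

These are exactly the hypotheses (15)–(18) of [9]. The following immediate consequences are also noted there.

**Lemma 1**

1. *Every convex pair is bi-elastic.*
2. *Every bi-elastic pair satisfies $L\le L_0$ and*

$$A\subseteq B\ \wedge\ L_0(A)=L_0(B)\ \Longrightarrow\ L(A)=L(B). \tag{7}$$

**Proof.** 1.) For $A\subseteq B$, inequality (6) for the triple $(\emptyset,A,B)$ simplifies to (4), and for the triple $(\neg B,\neg A,\Omega)$ to (5).

2.) Taking $B=\Omega$ in (4) gives $L\le L_0$. In (7), let $c$ be the common value of $L_0$. If $c=0$, use $L\le L_0$, and if $c=1$, use (3). Otherwise, cancelling $c$ in (4) gives $L(A)\le L(B)$, and cancelling $1-c$ in (5) for $\neg B\subseteq\neg A$ gives the reverse inequality. □

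## 3 Basic Notions of Interval Probability

We use Weichselberger's terminology [11] in the form adopted in [9]. A *K-function* is a σ-additive probability on $(\Omega;\mathcal A)$. For normed $L$, the triple $\mathcal O=(\Omega;\mathcal A;L)$ is an *adjusted O-field*. Its *structure* $\mathcal M(\mathcal O)$ is the set of K-functions $p\ge L$.

**Definition 2** An adjusted O-field $\mathcal O$ is

1. an *F(A)-field*, for a given event $A$, if $\mathcal M(\mathcal O)\ne\emptyset$ and $L(A)=\inf_{p\in\mathcal M(\mathcal O)}p(A)$;
2. an *F₀(A)-field*, if in addition this infimum is attained;
3. an *F-field* (*F₀-field*), if it is an F(A)-field (F₀(A)-field) for every $A$;
4. a *CA-field*, if $L$ is 2-monotone, i.e. $L(A)+L(B)\le L(A\cup B)+L(A\cap B)$ for all $A,B$;
5. a *C-field* (*C₀-field*), if it is both a CA-field and an F-field (F₀-field). □

In an F-field or a CA-field, $L$ is monotone, and hence so is $U$. In the first case $L$ is an infimum of monotone functions. In the second, $L(B)\ge L(A)+L(B\setminus A)$ for $A\subseteq B$.

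From here on, $\mathcal O_0=(\Omega;\mathcal A;L_0)$ and $\mathcal O=(\Omega;\mathcal A;L)$. If $L\le L_0$, then $\mathcal O$ is called a *neighbourhood* of $\mathcal O_0$, and $\mathcal M(\mathcal O_0)\subseteq\mathcal M(\mathcal O)$.

## 4 Neighbourhood Models Given by Distortion

A function $f$ as in (1) is *bi-elastic* if $f(x)/x$ is non-decreasing on $]0;1]$ and $(1-f(x))/(1-x)$ is non-decreasing on $[0;1[$. Conditions on $f$ compare events by their values instead of by inclusion. Accordingly, we call a pair $(L_0,L)$

- *bi-elastic by value*, if (4) holds whenever $L_0(A)\le L_0(B)$ and (5) holds whenever $U_0(A)\le U_0(B)$;
- *convex by value*, if (6) holds whenever $L_0(A)\le L_0(B)\le L_0(C)$.

If $f$ is bi-elastic or convex, then $(L_0,f\circ L_0)$ has the corresponding property by value. This follows by clearing denominators in the inequalities between the difference quotients of $f$. Where a denominator vanishes, both sides of the required inequality are $0$. Thus the next theorem covers the convex and bi-elastic models of Theorems 1 and 2 of [9].

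**Theorem 1** ***(Wallner; comparison by value)***

1. *If $(L_0,L)$ is bi-elastic by value, each of the properties F and F₀ passes from $\mathcal O_0$ to $\mathcal O$.*
2. *If $(L_0,L)$ is convex by value, each of the properties CA, C and C₀ passes from $\mathcal O_0$ to $\mathcal O$.*

*In both cases $L\le L_0$, and $L_0(A)=L_0(B)$ implies $L(A)=L(B)$.* □

**Proof.** The substitutions of Lemma 1, 1.) show that a pair which is convex by value is bi-elastic by value. So in both cases (4) with $B=\Omega$ gives $L\le L_0$. Let $L_0(A)=L_0(B)$. If this value is $0$, then $L(A)=L(B)=0$. Otherwise (4), applied in both orders, gives $L(A)=L(B)$. The case $B=\Omega$ is (3).

If $\mathcal O_0$ has any of the five properties, then $L_0$ and $U_0$ are monotone. The conditions by value therefore imply those of Definition 1, and Theorem 2 below applies. □

## 5 The General Neighbourhood Models

Definition 1 admits more pairs than (1) does. For instance, if $L_0$ is the uniform probability on two points, every normed $L\le L_0$ gives a convex pair, although $L$ may take different values on the two singletons. The next two theorems are Theorems 3 and 4 of [9].

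**Theorem 2** ***(Wallner; comparison by inclusion)***

1. *If $(L_0,L)$ is bi-elastic, each of the properties F and F₀ passes from $\mathcal O_0$ to $\mathcal O$.*
2. *If $(L_0,L)$ is convex, each of the properties CA, C and C₀ passes from $\mathcal O_0$ to $\mathcal O$.*

*In both cases $L\le L_0$ and (7) hold.* □

**Proof.** The last assertion is Lemma 1, and 1.) is Theorem 3 below, applied to every event. Since convex pairs are bi-elastic, only the CA-property remains.

Let the pair be convex and $L_0$ be 2-monotone, hence monotone. Given events $A,B$, put $I=A\cap B$ and $J=A\cup B$. If $L_0(I)=L_0(J)$, then by (7) $L$ takes the same value on $I,A,B,J$, and we are done. Otherwise let

$$s=\frac{L(J)-L(I)}{L_0(J)-L_0(I)}.$$

By (4), $L(I)\le L(J)\,L_0(I)/L_0(J)\le L(J)$, so $s\ge0$. For $I\subseteq X\subseteq J$, add $(L(X)-L(I))(L_0(X)-L_0(I))$ to both sides of (6) for the triple $(I,X,J)$. This gives the usual chord form of convexity,

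$$L(X)-L(I)\le s\,(L_0(X)-L_0(I)). \tag{8}$$

Summing (8) over $X=A$ and $X=B$, we obtain

$$L(A)+L(B)-2L(I)\le s\,(L_0(A)+L_0(B)-2L_0(I))\le s\,(L_0(J)-L_0(I))=L(J)-L(I).$$

So $L$ is 2-monotone. □

**Theorem 3** ***(Wallner; local form)*** *Let $(L_0,L)$ be bi-elastic and let $A$ be an event. Then each of the properties F(A) and F₀(A) passes from $\mathcal O_0$ to $\mathcal O$. In addition, $L\le L_0$ and (7) hold.* □

**Proof.** The last assertion is Lemma 1, and it gives $\mathcal M(\mathcal O_0)\subseteq\mathcal M(\mathcal O)$. This settles the case $L(A)=L_0(A)$.

Let $L(A)<L_0(A)$. By (3), $U_0(\neg A)>0$, so we can define $t>0$ by $1+t=U(\neg A)/U_0(\neg A)$. For every event $D\supseteq A$, condition (5) says $(1+t)\,U_0(\neg D)\le U(\neg D)$, that is,

$$L(D)\le(1+t)\,L_0(D)-t,\qquad\text{with equality for } D=A. \tag{9}$$

In particular $L_0(D)>0$.

Take any $p_0\in\mathcal M(\mathcal O_0)$. Then $p_0(A)\ge L_0(A)>0$, and we put $p=(1+t)\,p_0-t\,p_0(\,.\mid A)$. Let $B$ be an event and $D=A\cup B$. We have

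$$p_0(B\mid A)=1-\frac{p_0(A\setminus B)}{p_0(A)}\le1-\frac{p_0(A\setminus B)}{p_0(A\cup B)}=\frac{p_0(B)}{p_0(A\cup B)}\le\frac{p_0(B)}{L_0(D)}. \tag{10}$$

Therefore

$$p(B)\overset{(10)}{\ge}p_0(B)\Bigl(1+t-\frac{t}{L_0(D)}\Bigr)\overset{(9)}{\ge}p_0(B)\,\frac{L(D)}{L_0(D)}\ge L_0(B)\,\frac{L(D)}{L_0(D)}\overset{(4)}{\ge}L(B). \tag{11}$$

So $p\ge L\ge0$. As $p$ is σ-additive with $p(\Omega)=1$, it belongs to $\mathcal M(\mathcal O)$. Finally, the equality in (9) gives

$$p(A)-L(A)=(1+t)\,\bigl(p_0(A)-L_0(A)\bigr). \tag{12}$$

By the choice of $p_0$, the right-hand side can be made arbitrarily small if $\mathcal O_0$ is an F(A)-field, and zero if it is an F₀(A)-field. □

This also completes the proofs of Theorems 1 and 2.

## 6 Concluding Remarks

The proof of the local theorem in [9] prescribes the mass $p(A)=L(A)+\varepsilon$. It must then choose $p_0$ within a second tolerance $\delta$, estimate the resulting scaling factor, and track the slack $p_0(A\cup B)-L_0(A\cup B)$. After the relations numbered (21)–(34) there, it verifies $p(B)\ge L(B)$ in two separate cases. We prescribe the scaling factor $1+t$ instead. Then every $p_0$ in the structure is admissible, (11) treats all events $B$ alike and also proves non-negativity, and (12) handles infima and minima together. When $p_0(A)=L_0(A)$, our $p$ is Wallner's probability for $\varepsilon=0$, so the gain lies in the parametrization and the verification. For 2-monotonicity, the single slope $s$ replaces the comparison of four difference quotients.

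Footnote 10 of [9] states that the local theorem also holds for pairs that are bi-elastic by value. If $L_0$ is not monotone, the reduction in Section 4 does not apply, but our argument does. The first paragraph of the proof of Theorem 1 gives (3) and $L\le L_0$, and (9) now holds whenever $L_0(D)\ge L_0(A)$. Given $B$, let $D$ be whichever of $A$ and $B$ has the larger value of $L_0$. Then $p_0(A\cup B)\ge L_0(D)$, and (4) holds for the pair $(B,D)$. So (10)–(12) remain valid as written.

The function $x\mapsto(1+t)x-t$ in (9), truncated at $0$, defines the familiar pari-mutuel model (see [7]). Condition (5) thus says that this model bounds $L$ from above on the supersets of $A$ and touches it at $A$. Finally, σ-additivity is merely handed on from $p_0$ to $p$. The same proofs therefore work for finitely additive probabilities on an algebra of events, which is the setting of Walley's coherent lower probabilities.
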